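# ROTOR LAYERS OF UNLIMITED WIDTH: WHAT FIXED-DEGREE READOUTS CAN PREDICT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fixed pure rotor recurrence with a fixed continuous positive decoder has asymptotic log loss at least $\log 60$ on random products in $S_5$. This known floor leaves room for a wider model that is chosen after the sequence length is known.

We show that, for polynomial logits of fixed degree, such a choice gains asymptotically nothing. Consider one token-local affine layer whose heads have complex dimension at most three. Under a fixed full-support i.i.d. input law whose labels generate $S_5$, its expected loss at length $t$ is at least $\log 60-C/t$. The constant depends on the task and the degree, but not on the number of heads or on any weight. Rotor heads with writes and decay are included, as are expanding and singular transitions in exact arithmetic. The bound fails for heads of dimension four, and it fails for logits of degree $t$.

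The proof constructs, for each $k$, sixty distributions on input words. Each has a different even permutation as its product, yet every such layer has exactly the same state moments up to order $k$ under all sixty. A general duality principle turns this finite identity into the loss floor. For every finite target group and all sufficiently large fixed degrees, the argument also determines the limiting optimal loss: it equals that of fixed pure unitary heads of the same dimension.

## 1 INTRODUCTION

A recurrent model is usually sized and trained for the lengths on which it will be used. An impossibility theorem usually fixes the model first and then lets the length grow. The order matters. Every model in a family may fail eventually while, at each length, some member of the family succeeds.

Anonymous (2026) proves a prediction limit of the fixed-model kind. For finitely many pure $\mathrm{Spin}(3)$ or $\mathrm{Spin}(4)$ heads, a fixed continuous positive decoder cannot do asymptotically better on $S_5$ than knowing the parity and guessing among the remaining 60 permutations. The proof equidistributes the state on a compact group, and that group changes whenever a head is added or a weight is changed.

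We ask whether the floor survives when the model is optimized separately at each length, with no limit on width, weight magnitude or precision. Some restriction on the decoder is unavoidable. One generic rotor head gives distinct states to all words of a given length, and a continuous decoder can memorize their labels. We therefore bound the *degree* of the logits as polynomials in the state. This class contains linear readouts and the quadratic readouts that recover $A_5$ from a quaternion.

Approximation arguments do not address this question, since an unrestricted readout can amplify any nonzero difference. Collisions between single words do not address it either, since generic rotors have none. We use exact collisions between *mixtures* of words. One mixture has product the identity, another has a prescribed even product, and the two give the same expectation to every polynomial of degree at most $k$ in the state, for all weights simultaneously.

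**Table 1:** Optimal log loss on $S_5$ at length $t$, over all widths and all weights of one layer.

| heads | degree of logits | optimal loss |
|---|---|---|
| affine rotors, or arbitrary affine heads of complex dimension $\le3$ | fixed $k\ge1$ | between $\log60-C/t$ and $\log60$ |
| real dimension $4$ | $1$ | $0$ |
| affine rotors | $t$ | $0$ |

We make three contributions (Table 1). The first is a hidden-fibre formula for linear spaces of logits that are closed under adding prefixes and suffixes. It needs no compactness and has a finite-length rate. The second is the construction of exact moment collisions for heads of dimension at most three. The third is the resulting width-independent floor, with its extension to every finite target group.

## 2 RECURRENT STATE AND READOUTS

Let $\Sigma$ be a finite alphabet, $H$ a finite group with identity $e$, and $\pi:\Sigma\to H$ a map whose image generates $H$. The *label* of a word is $\pi(x_1\cdots x_t)=\pi(x_t)\cdots\pi(x_1)$. Matrix-valued maps extend to words in the same order. Inputs are i.i.d. with positive mass on every token, and $P(w)$ is the probability of a word among words of its length.

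### 2.1 AFFINE HEADS

A *head of size $d$* has an initial state $S_0\in\mathbb C^d$ and the update

$$S_t=T(x_t)S_{t-1}+W(x_t),\qquad T(x)\in\mathbb C^{d\times d},\quad W(x)\in\mathbb C^d. \tag{1}$$

There are no constraints on $T$, $W$ or $S_0$. A *layer* is any finite collection of heads. Smaller heads can be padded with zeros.

The rotor update $S_t=\lambda(x_t)R(x_t)S_{t-1}+U(x_t)$ of Anonymous (2026) is a special case with $d=2$. Under left multiplication by their even subalgebras, $\mathrm{Cl}(3,0)$ and $\mathrm{Cl}(4,0)$ split into copies of $\mathbb H\cong\mathbb C^2$. A rotor acts on each copy by a matrix in $\mathrm{SU}(2)$.

### 2.2 POLYNOMIAL LOGITS

A *readout space* is a real vector space $\mathcal F$ of functions on $\Sigma^*$ that is closed under contexts: if $f\in\mathcal F$, then $w\mapsto f(uwv)$ lies in $\mathcal F$ for all words $u,v$. Its optimal softmax loss at length $t$ is

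$$\mathcal E_t(\mathcal F)=\inf_{f\in\mathcal F^H}\mathbb E\Big[\log\sum_{h\in H}\exp f_h(X)-f_{\pi(X)}(X)\Big],\qquad X=x_1\cdots x_t .$$

Let $\mathcal F_{d,k}$ consist of all functions obtained by running a layer with heads of size $d$ and applying a real polynomial of total degree at most $k$ to the real and imaginary parts of its final state. Monomials may mix different heads.

This is a readout space. Sums are computed by placing layers side by side, a prefix changes the initial state, and a suffix applies an affine map to the final state. The infimum $\mathcal E_t(\mathcal F_{d,k})$ ranges over all widths and all weights.

### 2.3 WHY FAILURE AT EACH WIDTH IS NOT ENOUGH

Consider parity on $\{0,1\}$ with write-free scalar heads $T(0)=1$, $T(1)=\lambda>0$. At fixed width, a polynomial readout on the word $1^n$ is a finite sum of real exponentials in $n$. Its sign is eventually constant, so it fails. At length $t$, however, $t+1$ such heads and a *linear* readout interpolate every function of the number of ones. Unlimited width can therefore remove a fixed-width obstruction completely.

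## 3 PREDICTIVE LIMITS AT UNLIMITED WIDTH

All proofs are in Appendix A.

### 3.1 A FIBRE PRINCIPLE FOR LINEAR SPACES

A *certificate of length $\ell$* for $\mathcal F$ is a function $\beta:\Sigma^\ell\times H\to[0,\infty)$ such that

$$\sum_{w,c}\beta(w,c)\big(f_{c\pi(w)}(w)-f_{\pi(w)}(w)\big)=0\qquad\text{for all }f\in\mathcal F^H. \tag{2}$$

It says that a weighted sum of classification margins always vanishes. An element $c\in H$ *occurs* in $\beta$ if $\beta(w,c)>0$ for some $w$. Let $J(\mathcal F)$ be the subgroup generated by the elements that occur in certificates.

**Proposition 1** (Fibre loss for a readout space)**.** *For every readout space $\mathcal F$, the subgroup $J(\mathcal F)$ is normal. There is a constant $C$, depending on $\mathcal F$, $\pi$ and the input law, such that*

$$\log|J(\mathcal F)|-\frac Ct\ \le\ \mathcal E_t(\mathcal F)\ \le\ \log|J(\mathcal F)|\qquad(t\ge1).$$

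An obstruction on finitely many words, however improbable they are, thus determines the loss on long random words.

### 3.2 THE MOMENT OBSTRUCTION

For $T:\Sigma\to\mathrm U(d)^m$, let $J(T)$ be the set of $h$ for which $(I,h)$ lies in the closure of $\{(T(w),\pi(w)):w\in\Sigma^*\}$. That closure is a compact group, and $J(T)$ is the normal subgroup called the hidden fibre by Anonymous (2026). Put

$$J_d=\bigcap_{m\ge1}\ \bigcap_{T:\Sigma\to \mathrm U(d)^m}J(T).$$

This is the ambiguity that no fixed pure unitary layer removes. For $d=2$ it is the same as for pure rotors, because a $\mathrm U(2)$ head is a phase times an $\mathrm{SU}(2)$ head, and a second rotor can store the phase. For $H=S_5$ and $d\le3$ we have $J_d=A_5$ (Lemma 1).

**Theorem 1** (Exact moment collisions)**.** *Let $H$ be finite, $d\le3$ and $k\ge1$. There are a length $\ell$ and probability distributions $\mu_h$ on $\Sigma^\ell$, one for each $h\in J_d$, such that $\mu_h$ is supported on words with label $h$ and*

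$$\mathbb E_{\mu_h}f=\mathbb E_{\mu_e}f\qquad\text{for all }h\in J_d\text{ and all }f\in\mathcal F_{d,k}.$$

The distributions depend only on $\pi$, $d$ and $k$. To construct them, we find words $a_1,\dots,a_r$ with a given label in $J_d$ such that any $k+1$ heads have nearly positive eigenvalues on one of these words. This confines the algebraic set of possible eigenvalue tuples. A theorem of Einsiedler & Tuncel (2001) then gives a polynomial with nonnegative coefficients that vanishes on rotated copies of that set. The coefficients of a power of this polynomial supply the probabilities of the words $a_1^{n_1}\cdots a_r^{n_r}$.

**Theorem 2** (Width-independent floor on $S_5$)**.** *Fix $k\ge1$ and a full-support i.i.d. law on a finite alphabet whose labels generate $S_5$. There is a constant $C$ such that, for every length $t\ge1$, every layer of heads (1) of size at most three, and every softmax decoder $p$ whose logits are polynomials of degree at most $k$ in the layer's state $s_t$,*

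$$\mathbb E\big[-\log p_{\pi(x_1\cdots x_t)}(s_t)\big]\ \ge\ \log60-\frac Ct .$$

Averaging over $t\le L$ gives prefix-averaged loss at least $\log60-C(1+\log L)/L$. This holds even if a different model is used for each prefix length.

### 3.3 SHARPNESS AND OTHER TARGET GROUPS

**Proposition 2** (Limits of Theorem 2)**.** *On $S_5$, at every length $t$:*

1. *One pure rotor head with linear logits has loss arbitrarily close to $\log60$.*
2. *One real head of size four with linear logits has arbitrarily small loss.*
3. *A layer of $|\Sigma|t$ affine rotor heads with logits of degree $t$ has arbitrarily small loss.*

So the value $\log 60$ and the head size three are both optimal, and the constant $C$ must grow at least linearly with $k$.

**Corollary 1** (Every finite target)**.** *Let $H$ be finite and $d\le3$. For each fixed $k\ge 1$, $\mathcal E_t(\mathcal F_{d,k})\ge\log|J_d|-O(1/t)$. There is $k_0$, depending on $\pi$ and $d$, such that*

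$$\lim_{t\to\infty}\mathcal E_t(\mathcal F_{d,k})=\log|J_d|\qquad\text{for every }k\ge k_0.$$

### 3.4 SUFFIXES AND EXACT TRACKING

**Corollary 2** (Suffix-dependent readouts)**.** *In Theorem 2, let the coefficients of the logits depend arbitrarily on the last $s<t$ tokens. The loss is then at least $\log60-C/(t-s)$.*

This covers token-dependent queries and multiplicative gates. The suffix may be as long as $t/2$ without changing the limit.

**Corollary 3** (One test set for all widths)**.** *Fix $k$ and an alphabet whose labels generate $S_5$. There is a finite set of words of equal length with the following property. For every layer of heads of size at most three and all logits of degree at most $k$, the correct label fails to have the strictly largest logit on some word of the set.*

## 4 RELATED WORK

**Table 2:** The closest $S_5$ obstructions.

| work | setting | conclusion |
|---|---|---|
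| Anonymous (2026) | fixed pure rotor layer, continuous positive decoder | asymptotic loss at least $\log60$ |
| Jia (2026) | fixed rotation heads with decay and no writes, o-minimal readout | no exact tracking at all lengths |
| Shikder et al. (2026) | fixed complex and quaternion channels, compact state set, continuous readout | no exact tracking at all lengths |
| Rochau (2027) | fixed bounded continuous layer, positive margin | real blocks of size four are necessary |
| this paper | arbitrary affine heads of complex size $\le3$, fixed-degree logits | loss at least $\log60-C/t$ for all widths and weights at once |

**Group tracking.** The first four results in Table 2 allow any finite width, but they fix the model before the length grows. So does the obstruction of Siems et al. (2026) for non-expansive updates with finitely many reachable states. Zhang & Li (2026) bound the accuracy of predictors that ignore token order, a restriction we do not impose.

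**Point of departure.** The $\log60$ floor, the compact hidden fibre and the commuting-kernel argument in Lemma 1 are due to Anonymous (2026). Two other results are independent of width. Jia (2026) gives a collision of length 120 for $\mathrm{SO}(3)$ heads that generate a *finite* group. The preprint *Positive almost laws in every fixed unitary dimension* (2026) extends the almost laws of Thom (2013) to pairs of positive words that are *approximately* equal for all unitary weights. Theorem 1 gives exact equality for all weights, with prescribed labels. The price is that it compares mixtures of words through moments of bounded order.

**Polynomial identities and threshold degree.** Linear identities among matrix words go back to Amitsur & Levitzki (1950). Ours must hold for tensor products of heads and must have signs determined by the label. Lower bounds with unrestricted weights go back to Minsky & Papert (1969); Krause & Pudlák (1997) treat thresholds of modular gates. Matching low-order moments is the bounded indistinguishability of Bogdanov et al. (2016), here applied to recurrent states.

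**Tools.** Proposition 1 uses the alternative theorem of Tucker (1956) and the usual duality between log loss and entropy. Einsiedler & Tuncel (2001) build on Handelman's work on positive polynomials, and Dong (2024) applies results of this type to semigroup decision problems. Lemma 2 combines two established techniques: degeneration through valuations (Morgan & Shalen, 1984) and products with high powers of a contracting element (Abels et al., 1995; Benoist, 1997).

## 5 LIMITATIONS

**Constants.** The proof uses compactness and gives no explicit bound on $\ell$ or $C$ in terms of $k$. It does not determine how fast the degree must grow with the length, and we do not claim that the rate $1/t$ is optimal.

**Scope.** The results concern one layer whose update depends only on the current token. RMSNorm and SwiGLU are not polynomial, so Theorem 2 does not cover the full trained networks of Anonymous (2026). The floor concerns log loss; we do not prove an accuracy ceiling of $1/60$.

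## 6 CONCLUSION

For logits of fixed degree, the $\log60$ floor holds with the infimum over models inside the limit. Additional heads, writes, decay, expansion and precision together gain at most $O(1/t)$ on $S_5$, provided that each head has complex dimension at most three. The cause is a finite linear identity among input words that every such layer satisfies exactly.

## REFERENCES

H. Abels, G. A. Margulis, and G. A. Soifer. Semigroups containing proximal linear maps. *Israel J. Math.*, 91, 1995.

S. A. Amitsur and J. Levitzki. Minimal identities for algebras. *Proc. Amer. Math. Soc.*, 1, 1950.

Anonymous. Rotor recurrences: What compact recurrent states can predict. Submission to ICLR 2027, 2026.

Y. Benoist. Propriétés asymptotiques des groupes linéaires. *Geom. Funct. Anal.*, 7, 1997.

H. F. Blichfeldt. *Finite Collineation Groups*. University of Chicago Press, 1917.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

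R. Dong. Semigroup algorithmic problems in metabelian groups. In *STOC*, 2024.

M. Einsiedler and S. Tuncel. When does a polynomial ideal contain a positive polynomial? *J. Pure Appl. Algebra*, 164:149–152, 2001.

Z. Jia. Non-commutative Lie-algebraic state-space models: Finite-division variety laws, semidirect cascades, and gradient saddle escape. arXiv:2610.00329, 2026.

M. Krause and P. Pudlák. On the computational power of depth-2 circuits with threshold and modulo gates. *Theoret. Comput. Sci.*, 174, 1997.

M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

J. W. Morgan and P. B. Shalen. Valuations, trees, and degenerations of hyperbolic structures, I. *Ann. of Math.*, 120, 1984.

M. Nisse and F. Sottile. The phase limit set of a variety. *Algebra & Number Theory*, 7, 2013.

*Positive almost laws in every fixed unitary dimension*. arXiv:2612.28531, 2026.

D. Rochau. Orbit: State tracking with orthogonal and triangular state-space models. arXiv:2612.47027, 2027.

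A. N. Shikder, R. Dey, J. Mináč, and L. E. Muller. Symmetry in time: A representation theory of linear recurrent memory. arXiv:2611.17162, 2026.

J. Siems et al. Complex KDA: Understanding and enhancing the expressivity of Kimi Delta Attention. arXiv:2609.24797, 2026.

A. Thom. Convergent sequences in discrete groups. *Canad. Math. Bull.*, 56, 2013.

A. W. Tucker. Dual systems of homogeneous linear relations. In *Linear Inequalities and Related Systems*. Princeton University Press, 1956.

Z. Zhang and Y. Li. Tracking states or tracking cosets? An algebraic account of learned state tracking. arXiv:2609.29951, 2026.

## A PROOFS

Section A.1 identifies the unitary fibre of $S_5$. Section A.2 transfers information from unitary heads to arbitrary ones. Section A.3 constructs the moment collisions, A.4 proves the fibre principle, and A.5 derives the remaining statements.

We use two standard facts for $d\in\{2,3\}$, over an algebraically closed field of characteristic zero.

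- **(F1)** If an irreducible linear group in dimension $d$ is not monomial in any basis, each normal subgroup is scalar or irreducible. This is Clifford's theorem in prime dimension.
- **(F2)** The connected irreducible algebraic subgroups of $\mathrm{SL}_d$ are $\mathrm{SL}_d$ and, for $d=3$, the conjugates of $\mathrm{SO}_3$. The normalizer of $\mathrm{SO}_3$ consists of scalar multiples of its elements. The analogous statements hold for closed subgroups of $\mathrm{SU}(d)$.

### A.1 The unitary fibre of $S_5$

**Lemma 1.** *If $H=S_5$ and $d\le3$, then $J_d=A_5$.*

*Proof.* The parity head gives $J_d\subseteq A_5$. Each $J(T)$ is normal, so it suffices to exclude $J(T)=\{e\}$. In that case the label extends to a continuous homomorphism from a closed subgroup of $\mathrm U(d)^m$ onto $S_5$ (Anonymous, 2026, Proposition 1).

1. **One irreducible factor:** For a closed subgroup of a product of two compact groups, the kernels of the two projections commute. Two nontrivial normal subgroups of $S_5$ do not commute, so the homomorphism factors continuously through one projection. Repeating this, we may assume its domain $K$ is an irreducible closed subgroup of $\mathrm U(d')$ with $d'\le3$.

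2. **The possible factors:** Monomial groups in these dimensions are solvable, so $K$ is not monomial. Scalars map to $e$ because $S_5$ has trivial centre. By (F1) and (F2), the image of $K$ in $\mathrm{PU}(d')$ is connected or finite primitive. A connected group has no nontrivial continuous finite quotient. The finite primitive groups are solvable or are one of the simple groups $A_5$, $A_6$, $\mathrm{PSL}_2(7)$ (Blichfeldt, 1917). None has quotient $S_5$. □

### A.2 Words with nearly positive spectrum

For $T:\Sigma\to\mathrm{GL}_d(\mathbb C)$, let $\theta_T(w)$ be the multiset of phases $y/|y|$ of the eigenvalues of $T(w)$. Let $\mathcal P_d$ be the closure of these functions under pointwise convergence. It is compact and metrizable. The functions coming from unitary $T$ form a closed subset $\mathcal U_d$.

A *substitution* is a monoid homomorphism $\varphi:\Sigma^*\to\Sigma^*$ with $\pi\circ\varphi=\pi$. Substitutions act continuously by $\theta\mapsto\theta\circ\varphi$ and preserve both $\mathcal P_d$ and $\mathcal U_d$. Orbits below refer to this action.

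**Lemma 2** (Reduction to unitary phases)**.** *The orbit closure of any finite tuple of functions from $\mathcal P_1\cup\mathcal P_2\cup\mathcal P_3$ contains a tuple of unitary phase functions.*

*Proof.* It suffices to treat a single function. We can then make the coordinates unitary one at a time, taking convergent subsequences in the others; a unitary coordinate stays unitary.

We induct on $d$, starting from $\mathcal P_1=\mathcal U_1$. Call $\theta\in\mathcal P_d$ *split* if it is the pointwise union of functions from $\mathcal P_{d_1}$ and $\mathcal P_{d_2}$ with $d_1+d_2=d$ and $d_1,d_2\ge1$. Split functions form a closed set. By induction, it is enough to find a split or unitary function in the orbit closure of $\theta$.

1. **Normalization:** Let ${}^*\mathbb C$ be an ultrapower of $\mathbb C$ over a nonprincipal ultrafilter on $\mathbb N$, with standard-part map $\mathrm{st}$. The members of $\mathcal P_d$ are exactly the standard parts of the phase functions of maps $A:\Sigma\to\mathrm{GL}_d({}^*\mathbb C)$. Represent $\theta$ in this way.

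   A scalar factor for each token multiplies $\theta$ by a unitary character. Along any sequence of substitutions, that character has a convergent subsequence. We may therefore assume $\det A(x)=1$. Conjugate $A$ so that $M=\max_x\|A(x)\|$ is at most twice its infimum over all conjugates.

2. **The bounded case:** Suppose $M$ is finite and all eigenvalues of all matrices $\mathrm{st}\,A(w)$ have modulus one. If $\mathrm{st}\,A$ is reducible, $\theta$ is split. Otherwise these matrices span $\mathbb C^{d\times d}$ by Burnside's theorem. The traces of their pairwise products are bounded, so the matrices are bounded. Their closure is a compact subsemigroup of $\mathrm{SL}_d(\mathbb C)$, hence a compact group, and $\theta$ is unitary.

3. **A large eigenvalue:** In every other case there is a word $a$ with $\pi(a)=e$ such that $A(a)$ has an eigenvalue $\lambda$ with
$$|\lambda|\ge\max(2,M).$$
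If $M$ is finite, take a suitable power of a word having an eigenvalue whose standard part has modulus greater than one.

   If $M$ is infinite, put $B(x)=\mathrm{st}(A(x)/M)$. Suppose all nonempty products of the $B(x)$ were nilpotent. By Levitzki's theorem they would be simultaneously strictly triangular, so a conjugation would make every $\|B(x)\|<1/4$. This contradicts the choice of $M$. Hence some word has an eigenvalue of modulus at least $cM$, for a real $c>0$. Its $2|H|$-th power serves as $a$.

4. **The residue field:** With $n$ ranging over ordinary positive integers, set
$$\mathcal O=\{z:|z|\le|\lambda|^n\text{ for some }n\},\qquad \mathfrak m=\{z:|z|\le|\lambda|^{-n}\text{ for all }n\}.$$
Then $\mathcal O$ is a valuation ring of ${}^*\mathbb C$ with maximal ideal $\mathfrak m$. Its residue field $\kappa$ is algebraically closed and contains $\mathbb C$. Since $\mathfrak m$ consists of infinitesimals, $z\mapsto\mathrm{st}(z/|z|)$ induces a homomorphism $\mathrm{ph}$ from $\kappa^\times$ to the unit circle. It fixes roots of unity.

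   Each $A(w)$ lies in $\mathrm{SL}_d(\mathcal O)$, so its eigenvalues are units. Thus $\theta(w)$ is obtained by applying $\mathrm{ph}$ to the eigenvalues of the reduction $\bar A(w)$. If $\bar A$ is reducible, lifting its diagonal blocks to $\mathcal O$ shows that $\theta$ is split. If $\bar A$ is monomial in some basis, applying $\mathrm{ph}$ to the nonzero entries shows that $\theta$ is unitary. Assume neither holds.

5. **Growth rates:** The *rate* of a unit $y$ is $\mathrm{st}(\log|y|/\log|\lambda|)$. The difference of two units of different rates is a unit. Grouping eigenvalues by rate therefore factors the characteristic polynomial of $\alpha=A(a)$ into pairwise comaximal factors over $\mathcal O$.

   Since $\mathcal O$ is local, a change of basis in $\mathrm{GL}_d(\mathcal O)$ gives $\alpha=\mathrm{diag}(\alpha_1,\alpha_2,\dots)$, where all eigenvalues of $\alpha_i$ have rate $\sigma_i$ and $\sigma_1>\sigma_2>\cdots$. There are at least two blocks, because $\lambda$ has rate one and $\det\alpha=1$. As the ordinary integer $N$ tends to infinity,
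$$\|\alpha_i^{\pm N}\|\le|\lambda|^{\pm\sigma_iN+o(N)}. \tag{3}$$
To see this, divide $\alpha_i^{\pm1}$ by an eigenvalue of largest modulus. By Cayley–Hamilton, its $N$-th power is a combination of its powers below $d$ with coefficients $O(N^d)$. These coefficients are at most $|\lambda|^{o(N)}$ because $|\lambda|\ge2$.

6. **General position in every label:** The Zariski closure $G$ of $\{\bar A(w)\}$ in $\mathrm{SL}_d(\kappa)$ is a group. It is infinite, since $|\lambda^n-1|\ge1$ for all $n\ge1$. By (F1) and (F2), every component of $G$ contains a scalar matrix. The leading principal minors are therefore all nonzero on a dense open subset of each component.

   There are finitely many labels, so the words of some label have images that are dense in some component. Appending a fixed word shows that this holds for every label. For each token $x$, we can thus choose a word $u_x$ with $\pi(u_x)=\pi(x)$ such that all leading principal minors of $A(u_x)$ are units. Block Gaussian elimination over $\mathcal O$ gives
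$$A(u_x)=L_xD_xR_x,$$
where $L_x$ is block lower unitriangular, $R_x$ is block upper unitriangular, and $D_x\in\mathrm{GL}_d(\mathcal O)$ is block diagonal.

7. **Degeneration:** Define the substitution $\varphi_N(x)=a^Nu_xa^N$ and the block-diagonal transitions $\Delta_N(x)=\alpha^ND_x\alpha^N$. Then
$$A(\varphi_N(x))=(\alpha^NL_x\alpha^{-N})\,\Delta_N(x)\,(\alpha^{-N}R_x\alpha^N).$$
By (3), the outer factors are within $|\lambda|^{-cN+o(N)}$ of the identity, where $c>0$ is the smallest gap between rates.

   Fix a nonempty word $w$, and let $y_1,\dots,y_d$ be the eigenvalues of $\Delta_N(w)$ in order of decreasing modulus. By (3), all singular values of its $i$-th block are $|\lambda|^{2|w|\sigma_iN+o(N)}$, and hence so are the moduli of that block's eigenvalues. The product of $\|\wedge^s\Delta_N(x)\|$ over the letters of $w$ is therefore at most $|\lambda|^{o(N)}|y_1\cdots y_s|$. Expanding the product of exterior powers gives
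$$\big|\operatorname{tr}\wedge^sA(\varphi_N(w))-\operatorname{tr}\wedge^s\Delta_N(w)\big|\le\eta_N|y_1\cdots y_s|\qquad(1\le s\le d), \tag{4}$$
for real numbers $\eta_N\to0$.

8. **Comparison of phases:** By (4), the two characteristic polynomials differ at $z$ by at most $d\eta_N\prod_i\max(|z|,|y_i|)$. Fix $0<\delta<1/2$. Outside the discs $|z-y_i|<\delta|y_i|$,
$$\prod_i|z-y_i|\ge(\delta/2)^d\prod_i\max(|z|,|y_i|).$$
For large $N$, Rouché's theorem, transferred to ${}^*\mathbb C$, gives the two polynomials equally many roots in each component of the union of the discs. Their root phases can therefore be matched within $O(\delta)$.

   Thus the distance between $\theta\circ\varphi_N$ and the phase function of $\Delta_N$ tends to zero at each word. The latter function is split, so every subsequential limit of $\theta\circ\varphi_N$ is split. □

**Lemma 3** (A finite list for all weights)**.** *Let $d\le3$, $j\in J_d$, $K\ge1$ and $\varepsilon>0$. There are words $a_1,\dots,a_r$ with label $j$ such that, for any $T_1,\dots,T_K:\Sigma\to\mathrm{GL}_d(\mathbb C)$, there is an $i$ for which every eigenvalue $y$ of every $T_l(a_i)$ has $|\arg y|<\varepsilon$.*

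*Proof.* For a word $a$ with label $j$, let $O_a\subseteq\mathcal P_d^K$ be the open set of tuples whose phases at $a$ all have $|\arg|<\varepsilon$. The complement of $\bigcup_aO_a$ is closed. It is invariant under substitutions, because they preserve labels.

If the complement were nonempty, Lemma 2 would place a unitary tuple in it. But $j\in J_d$, so some word with label $j$ brings all $K$ of these unitary heads as close to the identity as we wish. Hence the sets $O_a$ cover $\mathcal P_d^K$. Take a finite subcover. □

### A.3 Exact moment collisions

For $v\in\mathbb R^r$, the initial form of a polynomial is the sum of its terms $c_nz^n$ with $\langle v,n\rangle$ maximal. The ideal $\mathrm{in}_v(I)$ is generated by the initial forms of the members of $I$. We use two published results.

- **Einsiedler & Tuncel (2001).** An ideal $I\subseteq\mathbb R[z_1,\dots,z_r]$ contains a nonzero polynomial with nonnegative coefficients if and only if no $\mathrm{in}_v(I)$, $v\in\mathbb R^r$, has a zero in $(0,\infty)^r$.
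- **Nisse & Sottile (2013).** Let $Y\subseteq(\mathbb C^\times)^r$ be an algebraic set with ideal $I$. If $y\in(\mathbb C^\times)^r$ is a zero of some $\mathrm{in}_v(I)$, then the argument vector of $y$ is a limit of argument vectors of points of $Y$.

In the second statement, real and integer weights $v$ give the same collection of initial ideals, because the Gröbner fan is rational.

**Lemma 4.** *Let $V\subseteq\mathbb C^r$ be an algebraic set invariant under complex conjugation, and let $\delta>0$. Suppose every point of $V$ has a coordinate that is zero or satisfies $|\arg z_i|\ge\delta$. Then some nonzero polynomial with nonnegative coefficients vanishes on $V$.*

*Proof.* Let $I$ be the ideal of real polynomials vanishing on $V$. By conjugation invariance, it generates the complex Laurent ideal of $V\cap(\mathbb C^\times)^r$. If an initial ideal had a positive zero, the second result would give points of $V$ with all coordinates nonzero and all arguments arbitrarily small. The hypothesis excludes this, so the first result applies. □

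*Proof of Theorem 1.* There is nothing to prove if $J_d$ is trivial. Fix $j\in J_d$ of order $q\ge2$. Put $K=k+1$, and take $a_1,\dots,a_r$ from Lemma 3 with $\varepsilon=\pi/(qK)$. For $n\in\mathbb Z_{\ge0}^r$ write $w_n=a_1^{n_1}\cdots a_r^{n_r}$ and $|n|=\sum_in_i$. The label of $w_n$ is $j^{|n|}$.

1. **Monomials are matrix coefficients:** In homogeneous coordinates, head $l$ has transitions $\widetilde T_l(x)=\begin{pmatrix}T_l(x)&W_l(x)\\0&1\end{pmatrix}$. Any product $g$ of at most $K$ complex state coordinates has the form
$$g(w)=b^\top\rho(w)\,b',\qquad \rho=\widetilde T_1\otimes\cdots\otimes\widetilde T_K. \tag{5}$$
Heads may repeat, and unused factors read the constant coordinate. The complex conjugate of a head is again a head. So every member of $\mathcal F_{d,k}$ is a complex linear combination of products of at most $k$ complex coordinates.

2. **The eigenvalue set:** Let $E$ be the set of tuples $(z_1,\dots,z_r)$ such that, for some $\rho$ as in (5) with all $T_l(x)$ invertible, each $z_i$ is an eigenvalue of $\rho(a_i)$. By Chevalley's theorem $E$ is constructible, so its Euclidean closure $V_0$ is algebraic. It is invariant under conjugation. By continuity of eigenvalues, it also contains the tuples arising from singular transitions.

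   An eigenvalue of $\rho(a_i)$ is a product of $K$ numbers, the $l$-th being $1$ or an eigenvalue of $T_l(a_i)$. By Lemma 3, each point of $E$ has a coordinate in the closed sector $\{0\}\cup\{|\arg z|\le\pi/q\}$. The same holds for $V_0$.

3. **A nonnegative polynomial:** Let $V$ be the union of the sets $\zeta V_0$ over all $\zeta\ne1$ with $\zeta^q=1$. It satisfies Lemma 4 with $\delta=\pi/q$. We obtain a nonzero polynomial $Q$ with nonnegative coefficients such that $Q(\zeta z)$ vanishes on $V_0$ for each such $\zeta$. Put $D=(d+1)^{Kr}$ and write
$$Q(z)^D=\sum_nc_nz^n .$$
The $c_n$ are nonnegative, not all zero, and independent of all weights.

4. **The identity:** Fix $g$ as in (5), and let $\chi_i$ be the characteristic polynomial of $\rho(a_i)$. Consider the linear functional
$$z^n\longmapsto g(w_n)=b^\top\rho(a_r)^{n_r}\cdots\rho(a_1)^{n_1}b'.$$
By Cayley–Hamilton it factors through the $D$-dimensional algebra $\mathbb C[z]/(\chi_1(z_1),\dots,\chi_r(z_r))$. The common zeros of these polynomials lie in $V_0$. Hence $Q(\zeta z)$ is nilpotent in this algebra, and its $D$-th power is zero. Therefore
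$$\sum_nc_n\zeta^{|n|}g(w_n)=0\qquad(\zeta^q=1,\ \zeta\ne1). \tag{6}$$

5. **A single length:** A write-free head with transition $\tau I$ computes $\tau^{|w|}$. Since $K=k+1$, identity (6) holds with $\tau^{|w|}f(w)$ in place of $g(w)$, for every $f\in\mathcal F_{d,k}$ and every $\tau$. Comparing powers of $\tau$, it holds for $f$ with the sum restricted to words $w_n$ of any one length.

   Choose a length at which some $c_n$ is positive. By Fourier inversion on $\mathbb Z/q\mathbb Z$, the sum of $c_nf(w_n)$ over that length and over $|n|\equiv i\pmod q$ does not depend on $i$. Taking $f=1$ shows that all residue classes have the same positive mass. Normalizing the classes $i=0$ and $i=1$ gives distributions $\mu^{j,0}$ and $\mu^{j,1}$. They have labels $e$ and $j$ and agree on $\mathcal F_{d,k}$.

6. **All labels together:** To sample from $\mu_h$, concatenate independent words in a fixed order, one for each $j\in J_d\setminus\{e\}$. Draw from $\mu^{j,1}$ if $j=h$ and from $\mu^{j,0}$ otherwise. The total length does not depend on $h$, and the label is $h$. For $h\ne e$, condition on all pieces except the one indexed by $h$. Closure under contexts then gives $\mathbb E_{\mu_h}f=\mathbb E_{\mu_e}f$. □

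### A.4 The fibre principle

The idea is to replace the true label by a nearly uniform distribution on its coset without changing the expected loss of any model. This must be done exactly, and the new distribution must be nonnegative on every word, because the logits are unbounded.

*Proof of Proposition 1.* Write $J=J(\mathcal F)$.

1. **Contexts:** Apply (2) to the functions $w\mapsto f_{\pi(v)h\pi(u)}(uwv)$, indexed by $h$. With $c^v=\pi(v)c\pi(v)^{-1}$, this gives
$$\sum_{w,c}\beta(w,c)\big(f_{c^v\pi(uwv)}(uwv)-f_{\pi(uwv)}(uwv)\big)=0. \tag{7}$$
Thus conjugates of occurring elements occur, and $J$ is normal. Adding a prefix lengthens a certificate without changing its occurring elements. By padding and summing, we obtain one certificate $\beta$, of length $\ell\ge1$, whose occurring elements generate $J$. Rescale it so that $\sum_c\beta(w,c)\le P(w)/2$ for every $w$.

2. **Upper bound:** The margin vectors $\big(f_{\pi(w)}(w)-f_{c\pi(w)}(w)\big)_{w,c}$ form a linear subspace of $\mathbb R^{\Sigma^t\times H}$. The certificates of length $t$ are the nonnegative vectors orthogonal to it. Tucker's alternative says that each coordinate is positive in some nonnegative vector of the subspace or of its orthogonal complement. Summing such vectors, we find $f$ whose margins are all nonnegative and are positive whenever $c\notin J$. As $s\to\infty$, the loss of $sf$ on each word tends to a limit of at most $\log|J|$.

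3. **Invisible changes:** Call a map $X\mapsto\xi_X\in\mathbb R^J$ on $\Sigma^t$ *invisible* if
$$\mathbb E\sum_{c\in J}\xi_X(c)f_{c\pi(X)}(X)=0\qquad\text{for all }f\in\mathcal F^H.$$
Invisible maps form a vector space. Replacing $f_h$ by $f_{bh}$, for $b\in J$, shows that this space is closed under left convolution $\xi\mapsto\gamma*\xi$ by any fixed $\gamma\in\mathbb R^J$.

   Call $p$ *admissible* if every $p_X$ is a probability vector on $J$ and $p-\delta_e$ is invisible. For admissible $p$, the expected loss of any $f$ equals its expected cross-entropy against the distribution giving mass $p_X(c)$ to $c\pi(X)$. Gibbs' inequality yields
$$\mathcal E_t(\mathcal F)\ge\mathbb E\,\mathrm{Ent}(p_X). \tag{8}$$

4. **Averaging the certificate:** By enlarging $C$ we may assume $t\ge\ell$. Let $n=\lfloor t/\ell\rfloor$. Let $w_i$ be the $i$-th block of length $\ell$ counted from the end of $X$, and let $v_i$ be the suffix after it. Define
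$$Y_i=\sum_c\frac{\beta(w_i,c)}{P(w_i)}\big(\delta_{c^{v_i}}-\delta_e\big).$$
This vector has total mass zero, $\ell^1$ norm at most one, and satisfies $Y_i\ge-\tfrac12\delta_e$ coordinatewise.

   The pairs $(\pi(v_i),w_i)$ form an irreducible finite Markov chain on $H_\ell\times\Sigma^\ell$, where $H_\ell$ is generated by the labels of blocks. Time averages of such a chain have mean-square error $O(1/n)$, whether or not it is periodic. So the stationary mean $\bar Y$, which does not depend on $t$, satisfies
$$\mathbb E\Big\|\frac1n\sum_{i=1}^nY_i-\bar Y\Big\|_2^2=O(1/n).$$
The probability vector $\nu=\delta_e+\bar Y$ has $\nu(e)\ge1/2$. It charges every element occurring in $\beta$, because all states with $\pi(v_i)=e$ have positive stationary mass. Hence $\nu^{*s}$ converges exponentially to the uniform distribution $\omega$ on $J$.

5. **Exact localization:** For $G\subseteq\Sigma^t$, let $B_i$ be the event that every replacement of block $i$ leaves the word in $G$. Put
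$$\xi^G=\frac1n\sum_{i=1}^n\mathbf 1_{B_i}Y_i .$$
The event $B_i$ does not depend on block $i$. Conditioning on the other tokens and using (7) shows that $\xi^G$ is invisible. It vanishes outside $G$, has total mass zero, and satisfies $\xi^G\ge-\tfrac12\delta_e$ and $\|\xi^G\|_1\le1$.

   We have $\Pr(B_i^c)\le\Pr(G^c)/\min_{w\in\Sigma^\ell}P(w)$. The fraction of discarded blocks lies in $[0,1]$, so its second moment is at most its mean. Consequently
$$\mathbb E\|\xi^G-\bar Y\|_2^2=O\big(1/n+\Pr(G^c)\big). \tag{9}$$

6. **Spreading the label:** We construct admissible $p^{(s)}$ with
$$\mathbb E\|p^{(s)}-\nu^{*s}\|_2^2=O_s(1/n),$$
starting from $p^{(0)}=\delta_e$. Given $p^{(s)}$, let $G_s$ be the set of words on which $p^{(s)}\ge\tfrac12\nu^{*s}$ coordinatewise. Coordinates where $\nu^{*s}$ vanishes impose no condition, so Chebyshev's inequality gives $\Pr(G_s^c)=O_s(1/n)$. Set
$$p^{(s+1)}=p^{(s)}+\nu^{*s}*\xi^{G_s}.$$
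The added term is invisible and has mass zero. It vanishes outside $G_s$ and is at least $-\tfrac12\nu^{*s}$ on $G_s$. Thus $p^{(s+1)}$ is admissible. The error bound follows from (9) and the identity $\nu^{*s}+\nu^{*s}*\bar Y=\nu^{*(s+1)}$.

7. **Final correction:** Let $\gamma=\sum_{i\ge s}(\nu^{*i}-\omega)$. Since $\omega*\bar Y=0$, telescoping gives $\gamma*\bar Y=\omega-\nu^{*s}$. Fix $s$, independently of $t$, so large that $\nu^{*s}\ge\omega/2$ and $\|\gamma\|_\infty\le1/(4|J|)$. Put
$$p=p^{(s)}+\gamma*\xi^{G_s}.$$
On $G_s$, each coordinate of $p^{(s)}$ is at least $1/(4|J|)$, and each coordinate of the correction has at most that magnitude. Outside $G_s$ the correction vanishes. So $p$ is admissible, and $\mathbb E\|p-\omega\|_2^2=O(1/n)$.

   Relative entropy is at most $\chi^2$-divergence, so $\mathrm{Ent}(p_X)\ge\log|J|-|J|\,\|p_X-\omega\|_2^2$. Substituting in (8) proves the lower bound. □

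### A.5 The floor and its consequences

*Proof of Theorem 2 and Corollary 1.* Let $j\in J_d$. With the distributions of Theorem 1, define
$$\beta(w,c)=\mu_e(w)\mathbf 1\{c=j\}+\mu_j(w)\mathbf 1\{c=j^{-1}\}.$$
The left side of (2) equals $\mathbb E_{\mu_e}(f_j-f_e)+\mathbb E_{\mu_j}(f_e-f_j)=0$. Hence $J_d\subseteq J(\mathcal F_{d,k})$, and Proposition 1 gives the lower bound in Corollary 1. With Lemma 1, this is Theorem 2.

For the upper bound, combine finitely many unitary layers to obtain $T$ with $J(T)=J_d$. This is possible because $H$ is finite. Run $d$ copies of each head from the standard basis vectors, so that the state contains $T(w)$. The coset $\pi(w)J_d$ extends to a continuous function on the compact closure of these matrices (Anonymous, 2026, Proposition 1).

Approximate the indicator of each coset uniformly within $1/3$ by a polynomial, and let $k_0$ be the largest degree used. Give each label the polynomial of its coset, multiplied by $s$. As $s\to\infty$, the loss tends to $\log|J_d|$ on every word. □

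*Proof of Proposition 2.* In each case, multiply the stated logits by a constant tending to infinity.

1. Take $T(x)=\operatorname{sgn}\pi(x)$ and $S_0=1$, with logits $\operatorname{sgn}(h)S_t$.
2. Let $\varrho$ be the standard four-dimensional orthogonal representation of $S_5$. Take $T(x)=\varrho(\pi(x))$ and an initial state with trivial stabilizer. The logit $\langle\varrho(h)S_0,S_t\rangle$ is uniquely maximized at the correct label.
3. Choose distinct $\lambda_1,\dots,\lambda_t\in(0,1)$. For each token $x$ and each $l$, use zero initial state, identity rotations, decay $\lambda_l$ and write $\mathbf 1\{x_i=x\}$. The final state is $\sum_i\lambda_l^{t-i}\mathbf 1\{x_i=x\}$. Inverting a Vandermonde matrix expresses each indicator $\mathbf 1\{x_i=x\}$ linearly in the state. The indicator of each word, and hence of each label, is then a polynomial of degree at most $t$. Use the label indicators as logits. □

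*Proof of Corollary 2.* Condition on the suffix $v$, which fixes the coefficients. The functions $w\mapsto f_{\pi(v)h}(wv)$ belong to $\mathcal F_{3,k}$, and the first $t-s$ tokens remain i.i.d. The conditional loss is therefore at least $\mathcal E_{t-s}(\mathcal F_{3,k})$. □

*Proof of Corollary 3.* Take $j\in A_5\setminus\{e\}$ and the union of the supports of $\mu_e$ and $\mu_j$. Correct strict maximization would make $f_e-f_j$ positive on the first support and negative on the second. By Theorem 1, it has the same mean under both distributions. □
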